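\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

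\title{On the sharp linear rate of stochastic primal-dual hybrid gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the worst-case linear rate of the stochastic primal-dual hybrid gradient (SPDHG) algorithm under metric subregularity. With subregularity constant $\eta$, probabilities $p_i$ and step sizes $\tau,\sigma_i$ that satisfy the usual rule with a fixed margin, the last iterate reaches accuracy $\varepsilon$ in $\mathcal{O}(\Lambda\log(1/\varepsilon))$ iterations, where $\Lambda=\max_i(1/p_i+\eta/\tau)(1+\eta/\sigma_i)$. We give a matching lower bound for every choice of step sizes and probabilities. For $n$ uniformly sampled blocks of norm at most $L$, with $L\eta\ge1$, the bound is of order $nL^2\eta^2$. This improves the theorem of Alacaoglu, Fercoq and Cevher by a factor of order at least $n$, and of order at least $n^3$ on nonsingular linear systems. With importance sampling, SPDHG attains the complexity of the randomized Kaczmarz method, up to an additive $n$, on all globally subregular convex problems. Under local subregularity the same rate holds almost surely and with high probability, without bounded domains.
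\end{abstract}

\section{Introduction}

We consider problems of the form
\begin{equation}\label{eq:prob}
\min_{x\in\X}\ \sum_{i=1}^n f_i(A_ix)+g(x),
\end{equation}
with closed proper convex functions $f_i,g$ and linear maps $A_i\colon\X\to\Y_i$. The stochastic primal-dual hybrid gradient (SPDHG) algorithm of Chambolle, Ehrhardt, Richt\'arik and Sch\"onlieb~\cite{CERS} solves~\eqref{eq:prob} while accessing a single pair $(f_i,A_i)$ per iteration. Its deterministic ancestor, PDHG~\cite{CP}, accesses all $n$ pairs. Randomization therefore pays off only if it increases the number of iterations by a factor smaller than $n$.

Alacaoglu, Fercoq and Cevher~\cite{AFC} proved that SPDHG converges linearly when the Karush-Kuhn-Tucker (KKT) operator of~\eqref{eq:prob} is metrically subregular, and that the algorithm need not know the subregularity constant $\eta$. To our knowledge, theirs remains the best guarantee for unmodified SPDHG under this assumption. It does not show that randomization pays off. Let $L=\max_i\|A_i\|$. With uniform sampling, their bound on the number of iterations that halve the error is at least of order $n^2L^2\eta^2$, and at least of order $n^4L^2\eta^2$ for nonsingular linear systems (Remark~\ref{rem:compare}). PDHG needs of order $n\|A\|^2\eta^2\le n^2L^2\eta^2$ block accesses for the same task, when $L\eta\ge1$. The distance between predicted and observed rates is raised as an open question in~\cite[Section~7]{AFC}.

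The theorem of~\cite{AFC} also requires the region of subregularity to contain every possible trajectory. For linear programs and other piecewise linear-quadratic (PLQ) problems, this is secured by assuming compact domains.

In this paper, we find the correct order of the rate, and we show that it persists under local subregularity.

\subsection{Our contributions}
Let $\gamma<1$ be the constant in the step size rule~\eqref{eq:steps}, and define
\begin{equation}\label{eq:rate}
\Lambda(\eta)=\max_{1\le i\le n}\Big(\frac1{p_i}+\frac\eta\tau\Big)\Big(1+\frac\eta{\sigma_i}\Big),
\qquad
\rho(\eta)=\frac{1-\gamma^2}{1700\,\Lambda(\eta)}.
\end{equation}

\paragraph{Linear rate} Under global subregularity, the mean squared distance from the last iterate to its limit is at most $10e^{-\rho(\eta)k}$ times the initial squared distance to the solution set (Theorem~\ref{thm:main}). Uniform sampling gives $\Lambda=n(1+L\eta/\gamma)^2$, and importance sampling gives $\Lambda\le 8(n+\eta^2\sum_i\|A_i\|^2)$ (Corollary~\ref{cor:steps}). The algorithm uses no averaging, no restarts and no knowledge of $\eta$.

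\paragraph{Lower bounds} For all $\tau,\sigma_i,p_i,\eta$, the quantity $\Lambda(\eta)$ is optimal up to an absolute constant. With the standard step sizes and $n\ge12$, the factor $1-\gamma^2$ is optimal too, as long as it lies in $[1/n,1/4]$ (Theorem~\ref{thm:lower}).

\paragraph{Local subregularity} Almost surely, the asymptotic rate is at least~\eqref{eq:rate}, evaluated at the subregularity modulus of the limit point (Theorem~\ref{thm:as}). A nonasymptotic version holds with high probability (Corollary~\ref{cor:hp}). Both cover all PLQ problems that have a primal-dual solution. In this generality, linear convergence in expectation is false (Proposition~\ref{prop:lp}).

\medskip
Table~\ref{tab:compare} sets these results beside those of~\cite{AFC}.

\section{Preliminaries}

\subsection{Notation}
The spaces $\X,\Y_1,\dots,\Y_n$ are Euclidean, $\Y=\prod_i\Y_i$, and $\Z=\X\times\Y$ has elements $z=(x,y)$. We write $Ax=(A_ix)_i$ and $f^*(y)=\sum_if_i^*(y_i)$, where the star denotes the Fenchel conjugate. For $Q\succ0$ we set $\|u\|_Q^2=\langle Qu,u\rangle$, and $\dist_Q$ is the associated distance. No subscript means $Q=I$. The proximal map is $\prox_{\tau,g}(x)=\arg\min_u g(u)+\frac1{2\tau}\|u-x\|^2$.

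The dual step sizes $\sigma_i>0$ and the probabilities $p_i>0$, $\sum_ip_i=1$, define block diagonal operators $\sigma$ and $P$ on $\Y$. We measure errors in the norm
\[
\|z\|_W^2=\|x\|_{\tau^{-1}}^2+\|y\|_{\sigma^{-1}P^{-1}}^2 .
\]
The indices $i_1,\dots,i_{k-1}$ drawn by the algorithm generate $\cF_k$, and $\E_k=\E[\,\cdot\mid\cF_k]$. Each $\cF_k$ is finite, so $\cF_k$-measurable vectors are bounded.

\subsection{Solution}
On $\cD=\dom g\times\dom f^*$ we define the Lagrangian and the gap
\[
\cL(x,y)=g(x)+\langle Ax,y\rangle-f^*(y),\qquad \cH(z;z')=\cL(x,y')-\cL(x',y)=-\cH(z';z).
\]
The KKT operator
\[
F(x,y)=\big(\partial g(x)+A^\top y\big)\times\big(\partial f^*(y)-Ax\big)
\]
is maximally monotone~\cite{BC}. Its zeros are the saddle points of $\cL$. They form a closed convex product set $\Z^\star=\X^\star\times\Y^\star$, on which $\cL$ takes a constant value $\cL^\star$, and
\begin{equation}\label{eq:saddle}
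\cL(x^\star,y)\le\cL^\star\le\cL(x,y^\star)\qquad\text{for }z\in\cD,\ z^\star\in\Z^\star .
\end{equation}
We denote by $\Pi$ the projection onto $\Z^\star$ in $\|\cdot\|_W$. Adding the subgradient inequalities for $g$ and $f^*$ gives
\begin{equation}\label{eq:subgrad}
\cH(z;z')\le\langle r,z-z'\rangle\qquad\text{for }r\in Fz,\ z'\in\cD .
\end{equation}

\subsection{Metric subregularity}\label{sec:ms}
Consider the inequality
\begin{equation}\label{eq:ms}
\dist(z,\Z^\star)\le\eta\,\dist(0,Fz),
\end{equation}
which holds trivially when $Fz=\emptyset$. The operator $F$ is \emph{metrically subregular} at $z^\star\in\Z^\star$ if~\eqref{eq:ms} holds near $z^\star$ for some $\eta>0$. The infimum of such constants is the \emph{modulus} $\eta(z^\star)\in[0,\infty]$. Subregularity is \emph{global} if~\eqref{eq:ms} holds on all of $\Z$. We have three cases in mind.
\begin{enumerate}
\item If $g$ and $f^*$ are strongly convex, or if $F$ is affine, then subregularity is global.
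\item If $g$ and the $f_i$ are PLQ, then the graph of $F$ is a finite union of polyhedra~\cite[Theorem~11.14, Proposition~12.30]{RW}. By Robinson's theorem~\cite{Rob}, there are $\eta_0,\varepsilon_0>0$ such that $\dist(z,\Z^\star)\le\eta_0\|r\|$ whenever $r\in Fz$ and $\|r\|\le\varepsilon_0$. So for each finite $R$, inequality~\eqref{eq:ms} holds within distance $2R$ of $\Z^\star$, with $\eta=\max\{\eta_0,2R/\varepsilon_0\}$. It is global if $\cD$ is bounded.
\item If $F$ is subregular at every solution, then on each bounded set~\eqref{eq:ms} holds for some $\eta$. Otherwise there would be a bounded sequence $z_j$ and $r_j\in Fz_j$ with $\dist(z_j,\Z^\star)>j\|r_j\|$. The graph of $F$ is closed, so a cluster point of $z_j$ would be a solution at which subregularity fails.
\end{enumerate}

\section{Algorithm}
Algorithm~\ref{alg:spdhg} recalls SPDHG, with the indexing of~\cite{AFC}. We write $z^k=(x^k,y^k)$.

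\begin{algorithm}[h]
\caption{SPDHG~\cite{CERS}}\label{alg:spdhg}
\begin{algorithmic}
\STATE \textbf{Input:} $z^0=(x^0,y^0)\in\Z$. Set $y^1=\bar y^1=y^0$.
\FOR{$k=1,2,\dots$}
\STATE $x^k=\prox_{\tau,g}(x^{k-1}-\tau A^\top\bar y^k)$
\STATE Sample $i_k$ from $(p_1,\dots,p_n)$, independently of the past
\STATE $y_i^{k+1}=\prox_{\sigma_i,f_i^*}(y_i^k+\sigma_iA_ix^k)$ for $i=i_k$, and $y_i^{k+1}=y_i^k$ for $i\ne i_k$
\STATE $\bar y^{k+1}=y^{k+1}+P^{-1}(y^{k+1}-y^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:basic}
The functions $f_i$ and $g$ are proper, lower semicontinuous and convex, $\Z^\star\neq\emptyset$, and
\begin{equation}\label{eq:steps}
p_i^{-1}\tau\sigma_i\|A_i\|^2\le\gamma^2<1,\qquad i=1,\dots,n .
\end{equation}
\end{assumption}
We abbreviate $\beta=1-\gamma^2$.

\section{Convergence}

It is convenient to absorb the extrapolation into the primal variable. Define
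\[
\xi^k=x^{k-1}-\tau A^\top P^{-1}(y^k-y^{k-1}),\qquad s^k=(\xi^k,y^k),\qquad \Phi_k=\dist_W^2(s^k,\Z^\star).
\]
Then $s^1=z^0$ and
\begin{equation}\label{eq:markov}
x^k=\prox_{\tau,g}(\xi^k-\tau A^\top y^k),\qquad \xi^{k+1}=x^k-\tau A^\top P^{-1}(y^{k+1}-y^k),
\end{equation}
so $(s^k)$ is a time-homogeneous Markov chain. This way of writing the method is known: see~\cite{LFP,Fer} for $n=1$ and~\cite{MR} for a stochastic version. We also need the $\cF_k$-measurable quantities
\begin{gather*}
\hat y_i^k=\prox_{\sigma_i,f_i^*}(y_i^k+\sigma_iA_ix^k)\quad(1\le i\le n),\qquad \hat z^k=(x^k,\hat y^k),\qquad h^k=\hat y^k-y^k,\\
r^k=(r_x^k,r_y^k)=\big(\tau^{-1}(\xi^k-x^k)+A^\top h^k,\ -\sigma^{-1}h^k\big),\qquad
q_k=\|x^k-\xi^k\|_{\tau^{-1}}^2+\beta\|h^k\|_{\sigma^{-1}}^2 .
\end{gather*}
All of them are functions of $s^k$.

The first lemma describes a single iteration. It is a variant of~\cite[Lemma~4.4]{CERS} and~\cite[Lemma~4.1]{AFC} in which we keep the inner product in~\eqref{eq:subgrad} instead of bounding it from below by the gap. The proof is in Section~\ref{app:one}.

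\begin{lemma}\label{lem:one}
Under Assumption~\ref{as:basic}, $r^k\in F\hat z^k$, and every $\cF_k$-measurable $z\in\Z$ satisfies
\begin{equation}\label{eq:one}
\E_k\|s^{k+1}-z\|_W^2\le\|s^k-z\|_W^2-2\langle r^k,\hat z^k-z\rangle-q_k .
\end{equation}
Moreover,
\begin{equation}\label{eq:noise}
\xi^{k+1}=\xi^k-\tau r_x^k+\zeta^k,\qquad\text{where}\quad \E_k\zeta^k=0,\quad \E_k\|\zeta^k\|_{\tau^{-1}}^2\le q_k/\beta .
\end{equation}
\end{lemma}

For $z\in\Z^\star$, the inner product in~\eqref{eq:one} is nonnegative by monotonicity. The choice $z=\Pi s^k$ gives
\begin{equation}\label{eq:super}
\E_k\Phi_{k+1}\le\Phi_k-q_k,\qquad\text{and hence}\qquad \|z^k-s^k\|_W^2\le q_k\le\Phi_k .
\end{equation}

\subsection{Almost sure convergence}
Convergence of the iterates is due to~\cite[Section~4.1]{AFC}. We need it for the auxiliary sequences too, so we recall the standard argument~\cite{CoPe}.

\begin{lemma}\label{lem:as}
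Under Assumption~\ref{as:basic}, the sequences $z^k$, $s^k$ and $\hat z^k$ converge almost surely to a common random limit $z^\infty\in\Z^\star$.
\end{lemma}
\begin{proof}
By~\eqref{eq:super}, $\sum_kq_k<\infty$ almost surely, so $z^k-s^k$, $\hat z^k-s^k$ and $r^k$ tend to zero. By~\eqref{eq:one} and the supermartingale convergence theorem, almost surely $\|s^k-z\|_W$ converges for all $z$ in a countable dense subset of $\Z^\star$, and therefore for all $z\in\Z^\star$. In particular, $(s^k)$ has a cluster point $z^\infty$. It is a solution, because $r^k\in F\hat z^k$ and $F$ has a closed graph. The convergent sequence $\|s^k-z^\infty\|_W$ must then tend to zero.
\end{proof}

\subsection{Linear convergence}
The following assumption covers global and local subregularity at once. The global case is $R=\infty$, with $\cS=\Z^\star$.

\begin{assumption}\label{as:ms}
There are $\eta>0$, $R\in(0,\infty]$ and a nonempty closed convex set $\cS=\cS_x\times\cS_y\subseteq\Z^\star$ such that~\eqref{eq:ms} holds whenever $\dist(z,\cS)\le2R$.
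\end{assumption}

We write $\Lambda=\Lambda(\eta)$ and $\rho=\rho(\eta)$ for the constants in~\eqref{eq:rate}. We also introduce the exit time
\[
T=\inf\big\{k\ge1:\ \max\{\dist(\hat z^k,\cS),\dist(\Pi s^k,\cS)\}>R\big\},\qquad \chi_k=\mathbf 1_{\{T>k\}} .
\]
The variables $\chi_k$ are $\cF_k$-measurable and nonincreasing in $k$. They all equal one if $R=\infty$.

The analysis in~\cite{AFC} contracts a Lyapunov function at every iteration. A one-step contraction of $\Phi_k$ cannot give the rate~\eqref{eq:rate}. To see this, take $g=0$, $f^*=0$, a nonsingular $A$, $\eta=\|A^{-1}\|$, $p_i=1/n$, $\tau=\gamma/(nL)$ and $\sigma_i=\gamma/L$. If $\xi^k=\tau A^\top y^k$, then $x^k=0$ and $\Phi_k-\Phi_{k+1}=\tau\|A^\top y^k\|^2$. This can be smaller than $\Phi_k/(nL\eta)^2$, which loses a factor $n$.

We therefore work with windows of about $\Lambda$ iterations. If $\Phi_k$ barely decreases over a window, we show that the primal iterates and the \emph{average} dual iterate are close to optimal. We then show that the last dual iterate is close to that average, which leads to a contradiction. Subregularity enters only through the next lemma, which belongs to the family of results that derive quadratic growth from an error bound~\cite{DL,Fer,LYqp}.

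\begin{lemma}\label{lem:growth}
Let Assumptions~\ref{as:basic} and~\ref{as:ms} hold. Let $z\in\cD$ with $\dist(z,\cS)\le2R$, and let $a,b\ge0$ satisfy $\cH(z;z')\le a/2+b\|z-z'\|$ for all $z'\in\cD$. Then
\[
\dist^2(z,\Z^\star)\le4\eta a+4\eta^2b^2 .
\]
\end{lemma}
\begin{proof}
Let $z'=(I+\eta F)^{-1}z$ and $t=\|z-z'\|$, so that $(z-z')/\eta\in Fz'$. By~\eqref{eq:subgrad} at $z'$,
\[
t^2/\eta\le-\cH(z';z)=\cH(z;z')\le a/2+bt .
\]
Young's inequality gives $t^2\le\eta a+\eta^2b^2$. The resolvent is nonexpansive and fixes every point of $\cS$, so $\dist(z',\cS)\le2R$. Thus~\eqref{eq:ms} gives $\dist(z',\Z^\star)\le t$, and $\dist(z,\Z^\star)\le2t$.
\end{proof}

We now come to the central estimate. Its last step uses earlier iterates as comparison points, a device known from last-iterate analyses of stochastic gradient descent~\cite{SZ}.

\begin{lemma}\label{lem:window}
Let Assumptions~\ref{as:basic} and~\ref{as:ms} hold, and let $K=\lceil16\Lambda\rceil$. For every starting point,
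\[
\E[\chi_K\Phi_{K+1}]\le(1-\beta/100)\,\Phi_1 .
\]
\end{lemma}
\begin{proof}
The claim is trivial if $\chi_1=0$, and follows from~\eqref{eq:super} if $\Phi_1=0$. Assume $\chi_1=1$ and $\Phi_1>0$, and suppose for contradiction that
\begin{equation}\label{eq:contra}
\Delta:=\Phi_1-\E[\chi_K\Phi_{K+1}]<\beta\Phi_1/100 .
\end{equation}
Let $z^\star=\Pi s^1$ and $m_k=2\langle r^k,\hat z^k-z^\star\rangle\ge0$. Put $\underline p=\min_ip_i$, $\underline\sigma=\min_i\sigma_i$ and $w=\max_i(\sigma_ip_i)^{-1}$. Expanding the product in~\eqref{eq:rate} shows that
\begin{equation}\label{eq:Lambda}
\frac1{\underline p}\le\Lambda,\qquad 1+\frac\eta\tau+\frac{\eta^2}{\tau\underline\sigma}\le\Lambda,\qquad w\eta+\frac\eta\tau\le\Lambda .
\end{equation}
In particular, $K\ge16$ and $4w\eta^2/\tau\le\Lambda^2$.

\medskip\noindent\emph{Step 1: consequences of a small decrease.}
We multiply~\eqref{eq:one} by $\chi_k$, use $\chi_{k+1}\le\chi_k$, and sum. For $1\le j\le l$ and $\cF_j$-measurable $z$, this gives
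\begin{equation}\label{eq:sum}
\E\big[\chi_l\|s^{l+1}-z\|_W^2\big]+\sum_{k=j}^l\E\big[\chi_k\big(2\langle r^k,\hat z^k-z\rangle+q_k\big)\big]\le\E\big[\chi_j\|s^j-z\|_W^2\big].
\end{equation}
Taking $j=1$ and $z=z^\star$, we obtain
\begin{equation}\label{eq:diss}
\sum_{k=1}^K\E[\chi_k(m_k+q_k)]\le\Delta,\qquad
\E\big[\chi_k\|s^k-z^\star\|_W^2\big]\le\Phi_1,\qquad
\E\big[\chi_k\|s^{k+1}-z^\star\|_W^2\big]\le\Phi_1 .
\end{equation}
For $k\le K$, inequality~\eqref{eq:super} gives $\E[\chi_k\Phi_k]\ge\E[\chi_K\Phi_{K+1}]=\Phi_1-\Delta$. Since $\Z^\star$ is a product,
\[
\|\xi^k-x^\star\|_{\tau^{-1}}^2-\dist_{\tau^{-1}}^2(\xi^k,\X^\star)\le\|s^k-z^\star\|_W^2-\Phi_k .
\]
Consequently,
\begin{equation}\label{eq:drift}
\E\big[\chi_k\|\xi^k-x^\star\|_{\tau^{-1}}^2\big]\le\E\big[\chi_k\dist_{\tau^{-1}}^2(\xi^k,\X^\star)\big]+\Delta,\qquad 1\le k\le K .
\end{equation}

\medskip\noindent\emph{Step 2: the primal iterates stay close to $x^\star$.}
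Let $(x,y)\in\cD$. We apply~\eqref{eq:subgrad} at $\hat z^k$, first with $z'=(x^\star,y)$ and then with $z'=(x,y^\star)$. Together with~\eqref{eq:saddle}, this yields
\begin{align}
\cL(x^k,y)-\cL^\star&\le m_k/2+\langle r_y^k,y^\star-y\rangle,\label{eq:gapx}\\
\cL^\star-\cL(x,\hat y^k)&\le m_k/2+\langle r_x^k,x^\star-x\rangle.\label{eq:gapy}
\end{align}
By~\eqref{eq:saddle}, the left side of~\eqref{eq:gapx} is at least $\cH((x^k,y^\star);(x,y))$. On $\{\chi_k=1\}$ we have $\dist(x^k,\cS_x)\le R$ and $\dist(y^\star,\cS_y)\le R$. So Lemma~\ref{lem:growth} applies at $(x^k,y^\star)$ with $a=m_k$ and $b=\|r_y^k\|$, and gives
\[
\dist^2(x^k,\X^\star)\le4\eta m_k+\frac{4\eta^2}{\underline\sigma}\|h^k\|_{\sigma^{-1}}^2 .
\]
On the same event, the triangle and Cauchy-Schwarz inequalities and~\eqref{eq:Lambda} imply
\begin{align*}
\dist_{\tau^{-1}}^2(\xi^k,\X^\star)
&\le\Big(\|\xi^k-x^k\|_{\tau^{-1}}+\sqrt{\tfrac{4\eta}{\tau}}\sqrt{m_k}+\sqrt{\tfrac{4\eta^2}{\beta\tau\underline\sigma}}\,\sqrt\beta\,\|h^k\|_{\sigma^{-1}}\Big)^2\\
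&\le\Big(1+\frac{4\eta}\tau+\frac{4\eta^2}{\beta\tau\underline\sigma}\Big)(m_k+q_k)\le\frac{4\Lambda}\beta(m_k+q_k).
\end{align*}
We insert this in~\eqref{eq:drift}, average over $k$, and use~\eqref{eq:diss} and~\eqref{eq:contra}:
\begin{equation}\label{eq:xi}
\frac1K\sum_{k=1}^K\E\big[\chi_k\|\xi^k-x^\star\|_{\tau^{-1}}^2\big]\le\Big(\frac{4\Lambda}{\beta K}+1\Big)\Delta\le\frac{\Phi_1}{80}.
\end{equation}
Since $\|x^k-\xi^k\|_{\tau^{-1}}^2\le q_k$ and $\Delta/K\le\Phi_1/1600$, Minkowski's inequality gives
\begin{equation}\label{eq:x}
\Big(\frac1K\sum_{k=1}^K\E\big[\chi_k\|x^k-x^\star\|_{\tau^{-1}}^2\big]\Big)^{1/2}\le\Big(\frac1{\sqrt{80}}+\frac1{40}\Big)\sqrt{\Phi_1}\le0.137\sqrt{\Phi_1}.
\end{equation}

\medskip\noindent\emph{Step 3: the dual average is close to $\Y^\star$.}
The primal residuals telescope. Indeed, by~\eqref{eq:noise},
\[
U_k:=\tau\sum_{j=1}^kr_x^j=(\xi^1-x^\star)-(\xi^{k+1}-x^\star)+\sum_{j=1}^k\zeta^j .
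\]
On $\{\chi_k=1\}$ the last sum equals $\sum_{j\le k}\chi_j\zeta^j$, a sum of martingale differences. For $k\le K$, \eqref{eq:noise} and~\eqref{eq:diss} give $\E\|\sum_{j\le k}\chi_j\zeta^j\|_{\tau^{-1}}^2\le\Delta/\beta\le\Phi_1/100$. Bounding the other two terms by~\eqref{eq:diss}, we get
\begin{equation}\label{eq:U}
\big(\E\big[\chi_k\|U_k\|_{\tau^{-1}}^2\big]\big)^{1/2}\le2.1\sqrt{\Phi_1},\qquad 1\le k\le K .
\end{equation}
Summing~\eqref{eq:gapy} shows that, on every trajectory and for all $x\in\dom g$,
\begin{equation}\label{eq:cum}
\sum_{j=1}^k\big(\cL^\star-\cL(x,\hat y^j)\big)\le\frac12\sum_{j=1}^km_j+\frac1\tau\langle U_k,x^\star-x\rangle .
\end{equation}
Let $z_{\rm av}=(x^\star,\frac1K\sum_{j=1}^K\hat y^j)\in\cD$. By~\eqref{eq:saddle}, concavity of $\cL(x,\cdot)$ and~\eqref{eq:cum},
\[
\cH(z_{\rm av};z')\le\frac1{2K}\sum_{j=1}^Km_j+\frac{\|U_K\|}{\tau K}\|z_{\rm av}-z'\|\qquad\text{for all }z'\in\cD .
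\]
On $\{\chi_K=1\}$, convexity of $\cS_y$ gives $\dist(z_{\rm av},\cS)\le2R$, so Lemma~\ref{lem:growth} applies at $z_{\rm av}$. The primal part of $z_{\rm av}$ is optimal, hence $\dist_W^2(z_{\rm av},\Z^\star)\le w\dist^2(z_{\rm av},\Z^\star)$. Using~\eqref{eq:diss}, \eqref{eq:Lambda} and~\eqref{eq:U}, we conclude that
\begin{equation}\label{eq:av}
\E\big[\chi_K\dist_W^2(z_{\rm av},\Z^\star)\big]
\le\frac{4w\eta}K\Delta+\frac{4w\eta^2}{\tau K^2}\E\big[\chi_K\|U_K\|_{\tau^{-1}}^2\big]
\le\Big(\frac1{400}+\frac{4.41}{256}\Big)\Phi_1\le0.02\,\Phi_1 .
\end{equation}

\medskip\noindent\emph{Step 4: the last iterate is close to the average.}
For $j\le K$, we use~\eqref{eq:sum} with $l=K$ and the $\cF_j$-measurable point $z=(x^\star,\hat y^j)$. By~\eqref{eq:subgrad} and~\eqref{eq:saddle}, $\langle r^k,\hat z^k-z\rangle\ge\cL(x^k,\hat y^j)-\cL^\star$. By~\eqref{eq:Lambda}, $\|y^j-\hat y^j\|_{\sigma^{-1}P^{-1}}^2\le\Lambda q_j/\beta$. Therefore
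\begin{equation}\label{eq:past}
\E\big[\chi_K\|s^{K+1}-(x^\star,\hat y^j)\|_W^2\big]
\le\E\Big[\chi_j\Big(\|\xi^j-x^\star\|_{\tau^{-1}}^2+\frac\Lambda\beta q_j\Big)\Big]
+2\sum_{k=j}^K\E\big[\chi_k\big(\cL^\star-\cL(x^k,\hat y^j)\big)\big].
\end{equation}
We average over $j=1,\dots,K$. By~\eqref{eq:xi} and~\eqref{eq:diss}, the first term on the right contributes at most $\Phi_1/80+\Phi_1/1600$. In the second we exchange the sums and apply~\eqref{eq:cum} with $x=x^k$. This is allowed because~\eqref{eq:cum} holds for all $x$ on each trajectory. With~\eqref{eq:diss}, the Cauchy-Schwarz inequality, \eqref{eq:U} and~\eqref{eq:x}, we find
\begin{align*}
\frac2K\sum_{k=1}^K\E\Big[\chi_k\sum_{j=1}^k\big(\cL^\star-\cL(x^k,\hat y^j)\big)\Big]
&\le\Delta+\frac2K\sum_{k=1}^K\E\big[\chi_k\|U_k\|_{\tau^{-1}}\|x^k-x^\star\|_{\tau^{-1}}\big]\\
&\le(0.01+2\cdot2.1\cdot0.137)\,\Phi_1=0.5854\,\Phi_1 .
\end{align*}
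By convexity of the squared norm, the average of~\eqref{eq:past} now yields
\begin{equation}\label{eq:last}
\E\big[\chi_K\|s^{K+1}-z_{\rm av}\|_W^2\big]\le0.6\,\Phi_1 .
\end{equation}

Combining~\eqref{eq:av} and~\eqref{eq:last} by Minkowski's inequality gives $\E[\chi_K\Phi_{K+1}]\le(\sqrt{0.6}+\sqrt{0.02})^2\Phi_1\le0.84\,\Phi_1$. Thus $\Delta\ge0.16\,\Phi_1$, which contradicts~\eqref{eq:contra}.
\end{proof}

Our main result follows by chaining the windows.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:basic} and~\ref{as:ms} hold, and let $\rho=\rho(\eta)$ be given by~\eqref{eq:rate}.
\begin{enumerate}
\item[(a)] If $R=\infty$, then for all $k\ge1$,
\[
\E\|z^k-z^\infty\|_W^2\le10\,e^{-\rho k}\dist_W^2(z^0,\Z^\star).
\]
\item[(b)] For any $R$, with $\nu=\max\{\tau,\sigma_1,\dots,\sigma_n\}$ and for all $k\ge1$,
\[
\E\big[\mathbf 1_{\{T>k\}}\dist_W^2(z^k,\Z^\star)\big]\le5\,e^{-\rho k}\dist_W^2(z^0,\Z^\star),
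\qquad
\mathbb P(T<\infty)\le\frac{4\nu\dist_W^2(z^0,\cS)}{(1-\gamma^2)R^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The exit condition at time $k$ depends on $s^k$ alone. We may therefore apply Lemma~\ref{lem:window} conditionally on $\cF_{jK+1}$, to the chain started at $s^{jK+1}$. By induction, with $\chi_0=1$,
\[
\E[\chi_{jK}\Phi_{jK+1}]\le e^{-\beta j/100}\Phi_1,\qquad j\ge0 .
\]
For $jK<k\le(j+1)K$, the same bound holds for $\E[\chi_k\Phi_k]$ by~\eqref{eq:super}. Since $j\ge k/K-1$ and $K\le17\Lambda$,
\begin{equation}\label{eq:Phi}
\E[\chi_k\Phi_k]\le1.1\,e^{-\rho k}\Phi_1,\qquad\text{where }\Phi_1=\dist_W^2(z^0,\Z^\star).
\end{equation}

(a) For $l\ge k$, iterating~\eqref{eq:one} gives $\E\|s^l-\Pi s^k\|_W^2\le\E\Phi_k$. By Lemma~\ref{lem:as} and Fatou's lemma, $\E\|z^\infty-\Pi s^k\|_W^2\le\E\Phi_k$. Together with~\eqref{eq:super}, this shows that each of $z^k-s^k$, $s^k-\Pi s^k$ and $\Pi s^k-z^\infty$ has mean squared $W$-norm at most $\E\Phi_k$. Hence $\E\|z^k-z^\infty\|_W^2\le9\,\E\Phi_k$, and~\eqref{eq:Phi} applies with $\chi_k=1$.

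(b) By~\eqref{eq:super}, $\dist_W^2(z^k,\Z^\star)\le4\Phi_k$, so the first bound follows from~\eqref{eq:Phi}. For the second, let $\Psi_k=\dist_W^2(s^k,\cS)\ge\Phi_k$. This is a supermartingale, by~\eqref{eq:one} with $z$ the $W$-projection of $s^k$ onto $\cS$. We have $\|\cdot\|^2\le\nu\|\cdot\|_W^2$ and $\|\hat z^k-s^k\|^2\le\nu q_k/\beta\le\nu\Psi_k/\beta$. Thus $\dist^2(\hat z^k,\cS)\le4\nu\Psi_k/\beta$. Also $\dist^2(\Pi s^k,\cS)\le\nu\Psi_k$, because $\Pi$ is $W$-nonexpansive and fixes $\cS$. So $T<\infty$ implies $\sup_k\Psi_k>\beta R^2/(4\nu)$. The maximal inequality for nonnegative supermartingales completes the proof.
\end{proof}

We evaluate the rate for two choices of parameters, neither of which involves $\eta$.

\begin{corollary}\label{cor:steps}
Let $A\ne0$, $L=\max_i\|A_i\|$ and $N^2=\sum_i\|A_i\|^2$.
\begin{enumerate}
\item[(a)] The choice $p_i=\frac1n$, $\tau=\frac\gamma{nL}$, $\sigma_i=\frac\gamma L$ satisfies~\eqref{eq:steps} and gives $\Lambda=n(1+L\eta/\gamma)^2$.
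\item[(b)] The choice $p_i=\frac1{2n}+\frac{\|A_i\|^2}{2N^2}$, $\tau=\frac1{2\sqrt nN}$, $\sigma_i=\frac{\sqrt n}{2N}$ satisfies~\eqref{eq:steps} with $\gamma^2=\frac12$ and gives $\Lambda\le8(n+N^2\eta^2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is a substitution. In (b), $\tau\sigma_i=1/(4N^2)$ and $\|A_i\|^2/p_i\le2N^2$. Since $1/p_i\le2n$,
\[
\Lambda\le(2n+2\sqrt nN\eta)(1+2N\eta/\sqrt n)\le4(\sqrt n+N\eta)^2\le8(n+N^2\eta^2).\qedhere
\]
\end{proof}

For a consistent linear system split into rows, $N$ is the Frobenius norm of $A$ and $1/\eta$ is its smallest nonzero singular value. Then $N^2\eta^2$ is the complexity of the randomized Kaczmarz method~\cite{SV}. For comparison, Theorem~\ref{thm:main} with a single block gives PDHG a bound of order $1+\|A\|^2\eta^2$ iterations, that is, $n+n\|A\|^2\eta^2$ block accesses. We have $\|A\|^2\le N^2\le n\|A\|^2$. So, in block accesses and up to a constant, the bound in (b) is never worse than that of PDHG, and it can be $n$ times smaller.

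\begin{remark}\label{rem:compare}
The contraction factor in~\cite[Section~4.2]{AFC} is $1-\tilde\rho$, with
\[
\tilde\rho=\frac{(1-\gamma)\min_ip_i}{4+4\tilde\eta^2\|\boldsymbol H-\boldsymbol M\|^2}.
\]
Here $\tilde\eta$ is the constant in~\eqref{eq:ms} when both distances are weighted by $\diag(\tau^{-1},\sigma^{-1})$, and $\boldsymbol H-\boldsymbol M$ is a matrix that has $\tau^{-1}I$ as a diagonal block. Take the parameters of Corollary~\ref{cor:steps}(a), and let $\eta$ be the best global constant. Then $\|\boldsymbol H-\boldsymbol M\|\ge nL$. The primal and dual weights have ratio $n$, so $\tilde\eta\ge\eta/\sqrt n$. Therefore
\[
\frac1{\tilde\rho}\ge\frac{4n(1+nL^2\eta^2)}{1-\gamma},\qquad\text{whereas}\qquad\frac1\rho=\frac{1700\,n(1+L\eta/\gamma)^2}{1-\gamma^2}.
\]
If $g=0$, $f^*=0$ and $A$ is nonsingular, testing the weighted inequality at points $(x,0)$ gives $\tilde\eta\ge\sqrt n\,\eta$. In that case $1/\tilde\rho\ge4n^4L^2\eta^2/(1-\gamma)$.

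The hypothesis of~\cite{AFC} is phrased through neighborhoods that contain all iterates. We use~\eqref{eq:ms} at auxiliary points, so Assumption~\ref{as:ms} is phrased through a distance to $\cS$. Both classes for which the hypothesis is verified in~\cite{AFC}, strongly convex-concave problems and PLQ problems with compact domains, satisfy Assumption~\ref{as:ms} with $R=\infty$.
\end{remark}

\subsection{Linear convergence under local subregularity}
Theorem~\ref{thm:main}(b) gives a complexity bound that requires nothing of the domains or of the trajectory.

\begin{corollary}\label{cor:hp}
Let Assumption~\ref{as:basic} hold, and let $F$ be metrically subregular at every solution. Let $d_0=\dist_W(z^0,\Z^\star)>0$, $\delta\in(0,1/2)$, $\varepsilon>0$ and $R=2d_0\sqrt{\nu/(\beta\delta)}$. Let $\eta$ be such that~\eqref{eq:ms} holds on the closed ball of radius $2R$ around $\Pi z^0$. Then, with probability at least $1-2\delta$,
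\[
\dist_W^2(z^k,\Z^\star)\le\varepsilon\qquad\text{for all }k\ge\max\Big\{1,\ \frac1{\rho(\eta)}\log\frac{5d_0^2}{\delta\varepsilon}\Big\}.
\]
\end{corollary}
\begin{proof}
Such an $\eta$ exists by Section~\ref{sec:ms}. Assumption~\ref{as:ms} holds with $\cS=\{\Pi z^0\}$, and $\mathbb P(T<\infty)\le\delta$ by Theorem~\ref{thm:main}(b). Let $k_0$ be the smallest integer in the stated range. The sequence $\chi_k\Phi_k$ is a nonnegative supermartingale. By the maximal inequality and~\eqref{eq:Phi}, $\mathbb P(\sup_{k\ge k_0}\chi_k\Phi_k>\varepsilon/4)\le\delta$. Outside these two events, $\dist_W^2(z^k,\Z^\star)\le4\Phi_k\le\varepsilon$ for $k\ge k_0$.
\end{proof}

Asymptotically, only the modulus at the limit point matters. We set $\rho(\infty)=0$ and $\log0=-\infty$.

\begin{theorem}\label{thm:as}
Under Assumption~\ref{as:basic}, almost surely,
\[
\limsup_{k\to\infty}\frac1k\log\|z^k-z^\infty\|^2\le-\rho\big(\eta(z^\infty)\big).
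\]
\end{theorem}
\begin{proof}
Fix a countable dense subset of $\Z^\star$. Call $(z^\circ,R,\eta)$ admissible if $z^\circ$ lies in this subset, $R$ and $\eta$ are positive rationals, and Assumption~\ref{as:ms} holds with $\cS=\{z^\circ\}$. For an admissible triple and $l\ge1$, let $T_l$ be the first time $k\ge l$ at which the exit condition holds. By the Markov property, \eqref{eq:Phi} and $\E\Phi_l\le\Phi_1$,
\[
\E\big[\mathbf 1_{\{T_l>k\}}\Phi_k\big]\le1.1\,e^{-\rho(\eta)(k-l+1)}\Phi_1,\qquad k\ge l .
\]
Hence $\sum_{k\ge l}e^{\rho'k}\mathbf 1_{\{T_l>k\}}\Phi_k<\infty$ almost surely, simultaneously for all admissible triples, all $l$, and all rational $\rho'\in(0,\rho(\eta))$. Fix an outcome for which this and Lemma~\ref{lem:as} hold.

If $\eta(z^\infty)=\infty$, the claim follows from $z^k\to z^\infty$. Otherwise take a rational $\eta>\eta(z^\infty)$, and a rational $R>0$ such that~\eqref{eq:ms} holds within distance $3R$ of $z^\infty$. Take $z^\circ$ in the dense subset with $\|z^\circ-z^\infty\|<R$. This triple is admissible. Both $\hat z^k$ and $\Pi s^k$ tend to $z^\infty$, so $T_l=\infty$ for some $l$. Thus $\Phi_k=\mathcal O(e^{-\rho'k})$ for every rational $\rho'\in(0,\rho(\eta))$.

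By~\eqref{eq:markov} and~\eqref{eq:super}, there is a deterministic $C$ with $\|s^{k+1}-s^k\|+\|z^k-s^k\|\le C\sqrt{q_k}\le C\sqrt{\Phi_k}$. Summing the increments gives $\|z^k-z^\infty\|^2=\mathcal O(e^{-\rho'k})$. It remains to let $\rho'\uparrow\rho(\eta)$ and $\eta\downarrow\eta(z^\infty)$.
\end{proof}

The indicator in Theorem~\ref{thm:main}(b) cannot be dropped. In~\cite{AFC}, rare excursions far from the solution set are named as the obstacle to treating unbounded PLQ problems. The following example, proved in Section~\ref{app:lp}, shows that such excursions do affect the expectation.

\begin{proposition}\label{prop:lp}
Let $\X=\mathbb R^2$, $n=3$, $g=0$, $Ax=(x_1,x_1,x_2)$, and let each $f_i$ be the indicator function of $[-1,1]$. Start SPDHG at $x^0=(4,0)$, $y^0=0$, with any parameters satisfying~\eqref{eq:steps}. There are $c,\alpha>0$ such that $\E\dist^2(z^k,\Z^\star)\ge ck^{-\alpha}$ for all large $k$.
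\end{proposition}

\subsection{Lower bounds}
We finally show that~\eqref{eq:rate} is the true worst-case order for SPDHG. The proof is in Section~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
In each of the following settings, there is a problem whose unique primal-dual solution is $0$, for which~\eqref{eq:ms} holds globally with constant $\eta$, and which has the stated property for some starting point.
\begin{enumerate}
\item[(a)] Let $n$, the probabilities $p_i$, and $\tau,\sigma_i,\eta>0$ be arbitrary. The problem satisfies~\eqref{eq:steps} with $\gamma^2=1/2$, and
\[
\limsup_{k\to\infty}\big(\E\|z^k\|^2\big)^{1/k}\ge1-\frac8{\Lambda(\eta)}.
\]
\item[(b)] Let $n\ge12$, $\eta\ge1$, $3/4\le\gamma^2<1$, $p_i=1/n$, $\tau=\gamma/n$ and $\sigma_i=\gamma$. The problem is a square linear system $Ax=0$ with rows of unit norm, and
\[
\limsup_{k\to\infty}\big(\E\|z^k\|^2\big)^{1/k}\ge1-\frac{8(1-\gamma^2+1/n)}{n\eta^2}.
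\]
\end{enumerate}
\end{theorem}

In (b) we have $\Lambda=n(1+\eta/\gamma)^2\le5n\eta^2$. If $1-\gamma^2\ge1/n$, the right side is therefore at least $1-80(1-\gamma^2)/\Lambda$. In this range, Theorem~\ref{thm:main} is sharp in $n$, $\eta$ and $\gamma$ simultaneously.

\section{Related works}

\noindent\textit{SPDHG and other coordinate methods.}
The linear rate in~\cite{CERS} requires strong convexity of $g$ and $f^*$, with parameters tuned to the strong convexity constants. Under that stronger assumption, the dependence on the condition number is better than Theorem~\ref{thm:lower} permits for subregular problems. Subregularity was used for randomized primal-dual methods by Latafat, Freris and Patrinos~\cite{LFP}, for SPDHG in~\cite{AFC}, and for PURE-CD in~\cite{PURE}. These analyses rely on a one-step contraction, and assume compact domains for PLQ problems. Later work on SPDHG treats convergence under arbitrary sampling~\cite{GDE} and with adaptive step sizes~\cite{CDEST}.

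\medskip\noindent\textit{Deterministic PDHG.}
For $n=1$ and balanced step sizes, the order $\|A\|^2\eta^2$ is known~\cite{Fer,LYids}, and it is attained on bilinear problems~\cite{AHLL}. Fercoq~\cite{Fer} obtains finer deterministic rates from a quadratic error bound on the smoothed gap. Jiang~\cite{Jiang} characterizes uniform local linear convergence on semidefinite programs by subregularity. These results do not address the dependence on the number of blocks, which is the main difficulty here. Our remedy, passing dissipation from one variable to the other over a time window, is in the spirit of hypocoercivity~\cite{Vil}.

\medskip\noindent\textit{Restarted methods.}
Restarting from an average makes the complexity linear in the condition number. This is shown for PDHG in~\cite{AHLL,Fer}, and for a variance-reduced extragradient method by Lu and Yang~\cite{LY}. Xiao and Liu~\cite{XL} prove linear convergence of a restarted doubly stochastic PDHG. These are different algorithms, and our lower bounds do not apply to them. Step~3 of Lemma~\ref{lem:window} uses the same good behavior of averages, but only within the analysis.

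Lu and Yang~\cite{LY} also handle unbounded linear programs by confining the iterates with high probability, as we do in Corollary~\ref{cor:hp}. For unconstrained bilinear problems they list the order $\|A\|_F^2\eta^2$ for SPDHG, as a lower estimate of the bound of~\cite{AFC}. Corollary~\ref{cor:steps}(b) establishes this order, plus $n$, as an upper bound for all globally subregular problems.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & \cite{AFC} & This paper\\
\midrule
Globally subregular problems & $n^2L^2\eta^2$ or larger & $nL^2\eta^2$\\
Nonsingular linear systems & $n^4L^2\eta^2$ or larger & $nL^2\eta^2$\\
Matching lower bound & none & Theorem~\ref{thm:lower}\\
PLQ problems, unbounded domains & not covered in general & almost surely and with high probability\\
\bottomrule
\end{tabular}
\caption{Linear convergence of SPDHG. The first two rows give the order of the factor multiplying $\log(1/\varepsilon)$ in the iteration bound, for the parameters of Corollary~\ref{cor:steps}(a), fixed $\gamma$, and $L\eta\ge1$.}
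\label{tab:compare}
\end{table}

\section{Conclusions and open questions}
For fixed $\gamma^2\in[1/2,1)$, the worst-case time scale of SPDHG on subregular problems is $\Lambda(\eta)$, for all step sizes and probabilities. Any further improvement in order must use more information than $\eta$, or change the algorithm.

We have not optimized the constant $1700$, so for small $n$ the bound of~\cite{AFC} can be numerically better. The dependence on $\gamma$ remains open when $1-\gamma^2<1/n$. Theorem~\ref{thm:lower}(b) leaves room for replacing $1-\gamma^2$ by $1-\gamma^2+1/n$ under uniform sampling. It would also be useful to know whether the window argument applies to methods such as PURE-CD, which update only part of the primal vector.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:one}}\label{app:one}
\begin{proof}
The optimality conditions of the two proximal steps are
\[
\tau^{-1}(\xi^k-x^k)-A^\top y^k\in\partial g(x^k),\qquad Ax^k-\sigma^{-1}h^k\in\partial f^*(\hat y^k).
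\]
They say that $r^k\in F\hat z^k$. Let $\omega^k=p_{i_k}^{-1}A_{i_k}^\top h_{i_k}^k$, so that $\xi^{k+1}=x^k-\tau\omega^k$. By~\eqref{eq:steps},
\[
\E_k\omega^k=A^\top h^k,\qquad \tau\E_k\|\omega^k\|^2=\sum_i\frac\tau{p_i}\|A_i^\top h_i^k\|^2\le\gamma^2\|h^k\|_{\sigma^{-1}}^2 .
\]
This proves~\eqref{eq:noise}, with $\zeta^k=-\tau(\omega^k-A^\top h^k)$. It also gives
\begin{align*}
\E_k\|\xi^{k+1}-x\|_{\tau^{-1}}^2
&\le\|x^k-x\|_{\tau^{-1}}^2-2\langle A^\top h^k,x^k-x\rangle+\gamma^2\|h^k\|_{\sigma^{-1}}^2\\
&=\|\xi^k-x\|_{\tau^{-1}}^2-2\langle r_x^k,x^k-x\rangle-\|x^k-\xi^k\|_{\tau^{-1}}^2+\gamma^2\|h^k\|_{\sigma^{-1}}^2 .
\end{align*}
Block $i$ of $y^k$ moves by $h_i^k$ with probability $p_i$. Therefore
\begin{align*}
\E_k\|y^{k+1}-y\|_{\sigma^{-1}P^{-1}}^2
&=\|y^k-y\|_{\sigma^{-1}P^{-1}}^2+2\langle\sigma^{-1}h^k,y^k-y\rangle+\|h^k\|_{\sigma^{-1}}^2\\
&=\|y^k-y\|_{\sigma^{-1}P^{-1}}^2-2\langle r_y^k,\hat y^k-y\rangle-\|h^k\|_{\sigma^{-1}}^2 .
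\end{align*}
The sum of the last two displays is~\eqref{eq:one}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
The vector $s^k$ is a fixed linear function of $(z^{k-1},z^k)$. So it suffices to prove each bound with either $z^k$ or $s^k$.

\medskip\noindent(a) Let $\X=\Y_1=\dots=\Y_n=\mathbb R$, and let $i$ attain the maximum in~\eqref{eq:rate}. Write $\Lambda=a+b+c$, where
\[
a=\frac1{p_i}\Big(1+\frac\eta{\sigma_i}\Big),\qquad b=\frac\eta\tau,\qquad c=\frac{\eta^2}{\tau\sigma_i}.
\]

Suppose first that $c\le2\max\{a,b\}$, so that $\max\{a,b\}\ge\Lambda/4$. Take $A=0$, $g(x)=x^2/(2\eta)$ and $f_j^*(y_j)=y_j^2/(2\eta)$ for all $j$. Then $F=I/\eta$. Start with $x^0=y_i^0=1$. Each iteration multiplies $(x^k)^2$ by $(1+1/b)^{-2}\ge1-2/b$. It multiplies $\E(y_i^k)^2$ by
\[
1-p_i+p_i\Big(1-\frac{\sigma_i}{\eta+\sigma_i}\Big)^2\ge1-\frac2a .
\]
The larger of the two factors is at least $1-8/\Lambda$.

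Suppose now that $c>2\max\{a,b\}$. Then $c>\Lambda/2$ and $c>2/p_i$. Modify the previous problem by setting $g=0$, $f_i^*=0$ and $A_i=1/\eta$. We still have $\|Fz\|=\|z\|/\eta$, and $p_i^{-1}\tau\sigma_i\|A_i\|^2=1/(cp_i)<1/2$. The iteration satisfies
\[
x^k=\xi^k-\frac\tau\eta y_i^k,\qquad \E_k\xi^{k+1}=\Big(1-\frac1c\Big)x^k,\qquad \E_ky_i^{k+1}=y_i^k+\frac{p_i\sigma_i}\eta x^k .
\]
Thus $\E(\xi^k,y_i^k)$ evolves by a $2\times2$ matrix of determinant $1-1/c$, whose spectral radius is at least $\sqrt{1-1/c}$. For one of the two coordinate vectors as starting point, $\limsup_k\|\E s^k\|^{2/k}\ge1-1/c\ge1-2/\Lambda$. Jensen's inequality finishes this case.

\medskip\noindent(b) Let $p=1/n$, $g=0$, $f^*=0$ and $\epsilon=1/(\sqrt2\eta)$. Take
\[
A=\diag\left(\begin{bmatrix}\sqrt{1-\epsilon^2}&\epsilon\\ \sqrt{1-\epsilon^2}&-\epsilon\end{bmatrix},\ I_{n-2}\right).
\]
The rows have unit norm and the smallest singular value is $1/\eta$, so~\eqref{eq:ms} and~\eqref{eq:steps} hold. We start with the last $n-2$ primal and dual coordinates equal to zero, and they remain zero.

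We drop the index $k$ and mark the next iterate by a prime. Define
\[
v_1=\frac{y_1+y_2}{\sqrt2},\qquad v_2=\frac{y_1-y_2}{\sqrt2},\qquad \mu_1=\gamma\sqrt{2(1-\epsilon^2)},\qquad \mu_2=\frac\gamma\eta,
\]
so that $\mu_1^2+\mu_2^2=2\gamma^2$. For $j=1,2$, one iteration reads
\[
x_j=\xi_j-p\mu_jv_j,\qquad v_j'=v_j+d_j,\qquad \xi_j'=x_j-\mu_jd_j .
\]
Here $(d_1,d_2)=\frac12(\mu_1x_1\pm\mu_2x_2)(1,\pm1)$ with probability $p$ for each sign, and $d=0$ otherwise. Put $e_j=p\mu_j^2x_j^2$ and $e=e_1+e_2$. Then $\E_kd_j=p\mu_jx_j$ and $\E_kd_j^2=e/2$. With $N_j=\xi_j^2+v_j^2$, direct expansion gives
\begin{align}
\E_kN_j'-N_j&=-p^2\mu_j^2v_j^2-2e_j+(1+\mu_j^2)\,e/2,\label{eq:Nj}\\
-2p\mu_1\big(\E_k[\xi_1'v_1']-\xi_1v_1\big)&=p^2\mu_1^2v_1^2-2pe_1+p^2\mu_1^2(v_1+\mu_1x_1)^2+p\mu_1^2e_2\notag\\
&\ge p^2\mu_1^2v_1^2-2pe_1.\label{eq:cross}
\end{align}
Let $t=2\beta+4p\le5/6$, and consider
\[
Q=N_2+(1-t)N_1-2p\mu_1\xi_1v_1 .
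\]
Since $p\mu_1\le\sqrt2p\le\min\{t,1-t\}$, we have $N_2\le Q\le N_1+N_2=\|s\|^2$. The total coefficient of $e$ that~\eqref{eq:Nj} contributes to $\E_kQ'-Q$ is
\[
G=\frac{1+\mu_2^2}2+(1-t)\frac{1+\mu_1^2}2\ge2-\beta-\frac{3t}2 .
\]
By~\eqref{eq:Nj} and~\eqref{eq:cross},
\[
\E_kQ'-Q\ge(G-2+2t-2p)\,e_1+(G-2)\,e_2-p^2\mu_2^2v_2^2 .
\]
The coefficient of $e_1$ is at least $t/2-\beta-2p=0$, and $G-2\ge-(4\beta+6p)$. Moreover $v_2^2\le N_2$ and $x_2^2\le(1+p^2)N_2$. Therefore
\[
\E_kQ'-Q\ge-p\mu_2^2\big[(4\beta+6p)(1+p^2)+p\big]N_2\ge-\frac{8(\beta+p)p}{\eta^2}\,Q .
\]
Start from a point with $Q=1$. Since $8(\beta+p)p/\eta^2<1$, induction gives $\E\|s^k\|^2\ge\big(1-8(\beta+p)p/\eta^2\big)^{k-1}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lp}}\label{app:lp}
\begin{proof}
Here $f_i^*=|\cdot|$ and $\Z^\star=[-1,1]^2\times\{0\}$. The coordinates $x_2^k$ and $y_3^k$ are always zero. For $i=1,2$ we have $h_i^k=\sigma_i(x_1^k-u_i^k)$ for some $u_i^k\in[-1,1]$.

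We first exhibit an excursion. Let $\theta=\tau\sigma_1/p_1\in(0,1)$, and choose an integer $m$ with $m\tau\sigma_1\ge6$. Call a \emph{cycle} a draw of index $1$ followed by $m-1$ draws of index $3$. While $y_2=0$, a cycle maps the pair $(X,Y)=(x_1^k,y_1^k/\sigma_1)$ to
\[
Y'=Y+X-u,\qquad X'=(1-\theta)X+\theta u-m\tau\sigma_1Y',\qquad\text{where }|u|\le1 .
\]
If $|X|\ge4\max\{|Y|,1\}$, then $|Y'|\ge|X|/2$ and $|X'|\ge6|Y'|-|X|\ge4|Y'|\ge2|X|$. So this condition is preserved, and it holds at $k=1$. Let $B_j$ be the event that the run begins with $j$ cycles. It has probability $\pi^j$, where $\pi=p_1p_3^{m-1}$. On $B_j$ we have $|y_1^{jm+1}|/\sigma_1\ge2^j$ and $y_2^{jm+1}=0$.

The return from this excursion is slow. Indeed, $\ell_k=y_1^k/(\sigma_1p_1)-y_2^k/(\sigma_2p_2)$ satisfies
\[
|\E_k\ell_{k+1}-\ell_k|=|u_2^k-u_1^k|\le2 .
\]
Since $\ell_{jm+1}$ is constant on $B_j\in\cF_{jm+1}$, it follows that $|\E[\ell_k\mid B_j]|\ge2^j-2k$ for $k\ge jm+1$. For large $k$ we may take $j=\lceil\log_2(3k)\rceil$. Jensen's inequality then gives
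\[
\E\ell_k^2\ge\pi^jk^2\ge\pi\,(3k)^{-\log_2(1/\pi)} .
\]
Finally, $\dist^2(z^k,\Z^\star)\ge\|y^k\|^2$, which is at least a constant multiple of $\ell_k^2$.
\end{proof}

\end{document}
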